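# Local Search for Road Alignment on Fine Grids: A Sharp Exponential Lower Bound for $C^1$ Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local search modification of dynamic programming that Abbasov and Gorbunova proposed for road alignment. On grids with steps $\tau=1/n$ and $\Delta\sim\gamma\tau^{1+\varepsilon}$, they estimate its work as $O(\tau^{-2-\varepsilon})$. We show that in exact arithmetic this estimate fails for every $\varepsilon\ne1$, even on flat terrain, with no delivery cost, and from a straight initial road. For $\varepsilon>1$ and a fixed search radius, we construct one $C^1$ cost function, arbitrarily close to a constant, for which the method makes $n^{(\varepsilon-1+o(1))n}$ iterations on infinitely many grids. The constant $\varepsilon-1$ is optimal for such data. For radius one and $\varepsilon\le1$, we prove that such data require only polynomially many iterations, so the threshold at this radius is exactly $\varepsilon=1$. This follows from a strongly polynomial bound for radius-one search with arbitrary Monge costs. For radius one and $\varepsilon<1$, a $C^\infty$ example still forces $\Omega(\tau^{-3})$ operations on infinitely many grids.

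**Keywords:** road alignment; dynamic programming; local search; lower bounds; Monge property; computational complexity

**MSC:** 90C39, 68Q25, 65K10

## 1. Introduction

The cheapest road between two points can be approximated by a shortest path on a grid. Since fine grids are expensive, it is common to optimize only in a narrow tube around the current road, recentre the tube, and repeat. This idea appears in optimal control [2], water resources planning [3] and computer vision [4].

Abbasov and Gorbunova [1] use grids with steps $\tau=1/n$ and $\Delta=1/N$, related by $\Delta=\gamma\tau^{1+\varepsilon}$ for an arbitrary $\varepsilon>0$. Their global algorithm takes $O(\tau^{-3-2\varepsilon})$ operations. For the search in tubes of radius $m$, they take the number of iterations to be $O(N/m)$, on experimental and intuitive grounds. This gives $O(\tau^{-2-\varepsilon})$ operations. They also observe that the advantage of local search grows with $\varepsilon$. Their reported experiments have $m=1$ and $\varepsilon\le0.75$.

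Iteration bounds linear in $N$ are known for steepest descent on $L^\natural$-convex functions [5, 6], but road costs are generally not convex. For arbitrary costs on a chain of variables, Kaznatcheev, Cohen and Jeavons [7] found exponentially long sequences of single-variable improvements. Heimann, Hoang and Hougardy [8] recently showed that all such sequences leading from a given start to a local optimum can be exponentially long. Jarre [9] proved a continuous counterpart for Nesterov's Chebyshev–Rosenbrock function.

These constructions choose a new objective in each dimension. In the road problem, the objectives on all grids are line integrals of one fixed function. Moreover, an iteration moves all vertices at once and optimally. We are not aware of earlier worst-case bounds in this setting.

Let $T$ be the number of iterations. Consider flat terrain, zero delivery cost, a construction cost $\beta$ within $1/500$ of $1$ in the $C^1$ norm, and a straight initial road. We prove the following.

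* For $\varepsilon>1$ and fixed $m$, one fixed $\beta$ gives $T\ge n^{(\varepsilon-1-o(1))n}$ on infinitely many grids (Theorem 2). Every $\beta$ in the class gives $T\le n^{(\varepsilon-1+o(1))n}$ (Theorem 1).
* For $\varepsilon\le1$ and $m=1$, every $\beta$ in the class gives $T=O(n^{3+2\varepsilon})$ (Theorem 4).
* For every $\varepsilon>0$ and $m=1$, one fixed $\beta\in C^\infty$ gives $T\ge n^2/40$ on infinitely many grids (Theorem 5). This is not $O(N)$ when $\varepsilon<1$.

Sect. 2 fixes the model. Sect. 3 describes the method and bounds the number of roads it can visit. Sect. 4 contains the exponential example, and Sect. 5 the polynomial bound. The smooth example is given in Sect. 6.

## 2. Problem statement and formalization

The road joins $(0,0)$ to $(1,1)$ inside $\Omega=[0,1]^2$. The terrain is the graph of $\varphi\in C^2(\Omega)$, and the construction cost per unit length is a positive function $\beta\in C^1(\Omega)$. Throughout, the delivery cost $\alpha$ of [1] is zero. The cost functional is then
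$$J(y)=\int_0^1L(x,y,y')\,dx,\qquad L(x,y,p)=\beta\sqrt{1+p^2+(\varphi_x+\varphi_yp)^2}. \tag{1}$$
We call the data *gentle* if $\varphi=0$ and
$$\|\beta-1\|_{C^1}:=\max|\beta-1|+\max|\nabla\beta|\le\eta:=1/500 .$$

Since $N$ is an integer, we read the grid law as $\Delta\sim\gamma\tau^{1+\varepsilon}$ for $n\to\infty$, with $\gamma,\varepsilon>0$ fixed. Put
$$h=\frac{\Delta}{\tau}\to0,\qquad D=\frac{\tau^2}{\Delta}\sim\frac{n^{\varepsilon-1}}{\gamma}.$$

A *trajectory* is a vector $y\in\{0,\dots,N\}^{n+1}$ with $y_0=0$ and $y_n=N$. It represents the broken line with vertices $(i\tau,y_i\Delta)$. Its $i$-th *link* joins vertices $i-1$ and $i$, and has increment $d_i=y_i-y_{i-1}$ and slope $hd_i$. Writing $c_i$ for the integral (1) over this link, we have
$$J(y)=\sum_{i=1}^nc_i(y_{i-1},y_i). \tag{2}$$
The *straight start* is the trajectory $y_i=\lfloor iN/n\rfloor$.

## 3. Local search scheme

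The *tube* of $y$ consists of the trajectories $z$ with $\max_i|z_i-y_i|\le m$.

**Algorithm** (Algorithm 2 of [1]). Starting from $y^0$, let $y^{t+1}$ minimize $J$ over the tube of $y^t$. Stop when $y^{t+1}=y^t$.

We denote by $T$ the number of iterations that change the trajectory. For fixed $m$, each takes $\Theta(n)$ operations.

Costs are compared exactly. Among several minimizers we take the lexicographically smallest, reading from right to left, as dynamic programming does when it prefers the smallest index. The trajectories $y^0,\dots,y^T$ are then distinct. Our lower bounds hold for every tie-breaking rule.

We first show that the method preserves a bound on discrete curvature.

**Lemma 1.** *Let the data be gentle and $(2m+1)h\le1/4$. From the straight start, every iterate has slopes in $[1/4,7/4]$ and satisfies*
$$|d_i-d_j|\le1+\tfrac12D(j-i),\qquad 1\le i<j\le n. \tag{3}$$

*Proof.* The straight start satisfies (3). Suppose that $y$ satisfies (3), and let $u$ be the next iterate.

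The mean slope is $1$ and $hDn=1$, so the slopes of $y$ are within $h+1/2$ of $1$. Hence every integer vector with the same ends and within distance $m$ of $y$ has slopes in $[1/4,7/4]$. In particular, it is a trajectory.

From now on, $d_i$ denotes the increments of $u$. Let $\bar\beta_i$ be the mean of $\beta$ over the $i$-th link of $u$, and put
$$\ell(d)=\tau\sqrt{1+h^2d^2},\qquad \delta(d)=\ell(d+1)-\ell(d).$$
In our range of slopes, $\ell\le3\tau$, $|\delta|\le\Delta$ and $\ell''\ge\tau h^2/12$. Call a vertex $k$ *tight* if $u_k=y_k-m$, and *free* otherwise.

Suppose first that the vertices $i,\dots,j-1$ are free. Lowering all of them by one keeps $u$ in the tube, so optimality gives
$$0\le-\bar\beta_i\,\delta(d_i-1)+\bar\beta_j\,\delta(d_j)+3\tau\eta\Delta\,(j-i+1).$$
Since $|\bar\beta_j-\bar\beta_i|\le3\tau\eta(j-i)$, it follows that
$$\bar\beta_i\big(\delta(d_i-1)-\delta(d_j)\big)\le9\tau\eta\Delta\,(j-i).$$
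If $d_i-1>d_j$, the left side is at least $(d_i-1-d_j)\tau h^2/24$. As $\Delta/h^2=D$ and $216\eta<1/2$, in every case
$$d_i-d_j\le1+\tfrac12D(j-i). \tag{4}$$

In general, split $i,\dots,j-1$ into $r$ maximal blocks of free or of tight vertices. Each free block satisfies (4). Each tight block inherits (4) from $y$, because its entering increment has not increased and its leaving increment has not decreased.

At each of the $r-1$ junctions between blocks, this change of increment is strict, so the inequality for the adjacent tight block improves by one. Adding the $r$ inequalities proves (4) for all $i<j$. Raising vertices instead of lowering them gives the same bound for $d_j-d_i$. ∎

**Theorem 1.** *Under the assumptions of Lemma 1, the run from the straight start has $T<(D+3)^{n-1}$.*

*Proof.* Since $\sum d_i=N$, a trajectory is determined by the $n-1$ differences $d_{i+1}-d_i$. By (3), each takes at most $D+3$ values. The iterates are distinct. ∎

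## 4. Existence of a cost function with exponentially long runs

In this section $\varepsilon>1$, $\varphi=0$ and $N=n\lceil n^\varepsilon/\gamma\rceil$. The straight start is then exactly the diagonal $y=x$.

The main result needs three lemmas. The first builds a counter, the second realizes it by line integrals, and the third passes from one grid to infinitely many. The idea that each variable forces its neighbour to oscillate faster is familiar from [7–9].

### 4.1. A counter

Let $k\ge1$ and $R=3k+2$. For $a\in\{0,\dots,R\}$, put $\zeta(a)=0$ if $\lfloor a/3\rfloor$ is even, and $\zeta(a)=R$ otherwise. The values $1,4,\dots,3k+1$ are called *gates*.

For $z\in\{0,\dots,R\}^{n-1}$, define the *targets* $\zeta_1=R$ and $\zeta_i=\zeta(z_{i-1})$ for $i\ge2$. Call $z$ *admissible* if
$$z_{i-1}\text{ is a gate}\ \Longrightarrow\ z_i=\zeta_i,\qquad 2\le i\le n-1. \tag{5}$$
The vector $0$ is admissible. Put
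$$G(z)=\sum_{i=1}^{n-1}(R+1)^{n-1-i}\,|z_i-\zeta_i|.$$

**Lemma 2.**

(a) *If $z$ is admissible and $z_1\ne R$, then changing a suitable coordinate by one gives an admissible vector with smaller $G$.*

(b) *Let $z^0=0,z^1,\dots,z^T$ be admissible, with $\|z^{t+1}-z^t\|_\infty\le1$ and $z^T_1=R$. Then $T\ge k^{n-1}$.*

*Proof.* (a) Take the largest $i$ with $z_i\ne\zeta_i$, and move $z_i$ one step towards $\zeta_i$. If $i\ge2$, then $z_{i-1}$ is not a gate, so (5) still holds at $i$.

Suppose that $i<n-1$ and the new value of $z_i$ is a gate. Then $\lfloor z_i/3\rfloor$ has not changed, so $z_{i+1}$ is still at its target. Thus (5) also holds at $i+1$.

The $i$-th term of $G$ decreases by $(R+1)^{n-1-i}$. The next term, if present, increases by at most $R(R+1)^{n-2-i}$. No other term changes.

(b) A *traversal* of a coordinate is a time interval at whose ends it takes the values $0$ and $R$, in either order. During a traversal, $z_i$ first meets the $k+1$ gates in monotone order. At these moments $z_{i+1}$ alternates between $0$ and $R$, by (5).

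So each traversal of $z_i$ contains $k$ traversals of $z_{i+1}$ with disjoint interiors. Consequently $z_{n-1}$ makes at least $k^{n-2}$ such traversals, each of at least $R\ge k$ steps. ∎

### 4.2. Realization by line integrals

Let $W$ be a set of $M+1$ consecutive integers containing $0$. The *$W$-link* $(i;a,b)$ joins the nodes at vertical offsets $a\Delta$ and $b\Delta$ from the diagonal, over $x=(i-1)\tau$ and $x=i\tau$. Here $a,b\in W$, with $a=0$ if $i=1$ and $b=0$ if $i=n$. A *$W$-trajectory* consists of $W$-links.

The next lemma says that if $M=o(D)$, a $C^1$-small change of $\beta$ can cancel the effect of length and replace it with arbitrary link costs.

**Lemma 3.** *Let $M=M(n)\ge1$ and $\mu:=M/D\to0$. For each $n$, assign real numbers $g_i(a,b)$ to the $W$-links, with $g_i(0,0)=0$. Then for large $n$ there are $\sigma_n>0$ and smooth functions $f_n$ such that:*

1. *$f_n$ and $\nabla f_n$ vanish on the diagonal, and $\|f_n\|_{C^1}\to0$;*
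2. *for $\beta=1+f_n$, the $W$-trajectory with offsets $a_0,\dots,a_n$ has cost $\sqrt2+\sigma_n\sum_ig_i(a_{i-1},a_i)$.*

*Proof.* Put $u=y-x$. The link $(i;a,b)$ has slope $1+p$, where $p=(b-a)h$ and $|p|\le\mu\tau$. Its length is $\ell=\tau\sqrt{1+(1+p)^2}$. At its point with $x=(i-1+\theta)\tau$, we have $u/\tau=ah+\theta p$ and $|u|\le M\Delta=\mu\tau^2$.

The numbers $p$ sum to zero along a trajectory. It is therefore enough to give each link the cost $\tau(\sqrt2+p/\sqrt2)+\sigma_ng_i(a,b)$. Equivalently, the mean of $f_n$ over the link must be
$$F(p)+\frac{\sigma_ng_i(a,b)}{\ell},\qquad\text{where}\quad F(p)=\frac{\sqrt2+p/\sqrt2}{\sqrt{1+(1+p)^2}}-1. \tag{6}$$
Fix an integer $K\ge4\varepsilon$. Since $F(0)=F'(0)=0$, we can write
$$F(p)=\sum_{r=2}^KF_rp^r+O(|p|^{K+1}).$$

*The polynomial part.* For $2\le r\le K$, choose a smooth $1$-periodic function $\kappa_r$ with
$$\int_0^1\kappa_r(\theta)\theta^j\,d\theta=0\quad(0\le j<r),\qquad\int_0^1\kappa_r(\theta)\theta^r\,d\theta=1.$$
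This is possible because the monomials are linearly independent as functionals on $C_c^\infty(0,1)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
$$P(x,y)=\chi\Big(\frac{u}{\mu\tau^2}\Big)\sum_{r=2}^KF_r\,\kappa_r\Big(\frac x\tau\Big)\Big(\frac u\tau\Big)^r.$$
The mean of $P$ over a $W$-link is exactly
$$\sum_{r=2}^KF_r\int_0^1\kappa_r(\theta)(ah+\theta p)^r\,d\theta=\sum_{r=2}^KF_rp^r.$$

On the support of $P$ we have $|u/\tau|\le2\mu\tau$, so $P=O(\mu^2\tau^2)$. Differentiating $\chi$ or $(u/\tau)^r$ produces terms of size $O(\mu)$. Differentiating $\kappa_r$ produces terms of size $O(\mu^2\tau)$. Thus $\|P\|_{C^1}=O(\mu)$. Both $P$ and $\nabla P$ vanish on the diagonal.

*The remainder.* Take $\sigma_n$ so small that on every $W$-link the part $e$ of (6) not supplied by $P$ is $O(\tau^{K+1})$. On the diagonal links, $e=0$.

Let $Q=M+2$. At $\theta=1/Q$, the link $(i;a,b)$ has offset $((Q-1)a+b)\Delta/Q$. These offsets are distinct for distinct pairs $(a,b)$, since $Q-1>M$.

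Draw discs of radius $\rho=\Delta/(4Q)$ about these points. They are disjoint and lie inside their strips. As all slopes are at most $2$ in absolute value, each disc meets only its own $W$-link.

In each disc, put a multiple of a fixed, rescaled, smooth radial bump, chosen to have mean $e$ over that link. Since $1/\rho=O(n^{2\varepsilon})$, its $C^1$ norm is
$$O(|e|\tau\rho^{-2})=O(n^{4\varepsilon-K-2})=o(1).$$
The sum of the bumps vanishes near the diagonal. Adding it to $P$ gives $f_n$. ∎

### 4.3. One function for infinitely many grids

Let $\mathcal D$ be the set of smooth functions on $\Omega$ that vanish near the diagonal. For $r\in\{1,\infty\}$, let $X^r$ be the closure of $\mathcal D$ in $C^r(\Omega)$. It is a complete metric space.

The functions $f_n$ of Lemma 3 belong to $X^1$. Indeed, for fixed $n$, we have $\|f_n\,\chi(u/\delta)\|_{C^1}=O(\delta)$ as $\delta\to0$.

**Lemma 4.** *Let $U_n\subset X^r$ be open sets, indexed by an infinite set of natural numbers. Suppose that $\operatorname{dist}(f,U_n)\to0$ for every $f\in\mathcal D$. Then the functions belonging to infinitely many $U_n$ are dense in $X^r$.*

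*Proof.* Each set $\bigcup_{n\ge j}U_n$ is open and dense. By Baire's theorem, their intersection is dense. ∎

**Theorem 2.** *Let $\varepsilon>1$, $\varphi=0$ and $N=n\lceil n^\varepsilon/\gamma\rceil$. Let the radius $m$ be fixed, or more generally let $m=m(n)$ satisfy $m\ln n\le D$ for large $n$. There is a function $\beta$, independent of $n$ and arbitrarily close to $1$ in $C^1(\Omega)$, for which the run from the straight start has*
$$T\ge\Big(\frac{D}{m\ln n}\Big)^{n-1}$$
*for infinitely many $n$. If $m$ is fixed and $\beta$ is chosen gentle, then along these $n$*
$$\ln T=(\varepsilon-1+o(1))\,n\ln n. \tag{7}$$

*Proof.* Put
$$k=\Big\lceil\frac{D}{m\ln n}\Big\rceil,\qquad R=3k+2,\qquad W=\{-m,\dots,m(R+1)\}.$$
Then $M=m(3k+4)\le14D/\ln n$, so $M/D\to0$.

Let $y(z)$ be the trajectory with interior offsets $mz_1,\dots,mz_{n-1}$. Call a trajectory *admissible* if it equals $y(z)$ for an admissible $z$. The tube of an admissible trajectory contains only $W$-trajectories.

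Let $U_n$ be the set of $f\in X^1$ such that, for $\beta=1+f$:

* (i) every inadmissible $W$-trajectory costs more than the diagonal;
* (ii) every admissible $y(z)$ with $z_1\ne R$ can be made cheaper by moving one vertex by $m$ nodes.

These conditions are described by finitely many strict inequalities between line integrals. Hence $U_n$ is open.

If $f\in U_n$, all iterates are admissible, by (i) and because the cost never increases. By (ii), the algorithm cannot stop before $z_1=R$. Lemma 2(b) gives $T\ge k^{n-1}$.

It remains to check the hypothesis of Lemma 4. Define $g_i(a,b)=(R+1)^n$ if $a$ or $b$ lies outside $\{0,m,\dots,mR\}$, or if $2\le i\le n-1$ and the pair $(a/m,b/m)$ violates (5). Otherwise let $g_i(a,b)$ be the $i$-th term of $G$ at $(z_{i-1},z_i)=(a/m,b/m)$, and zero for $i=n$.

The sum of the $g_i$ equals $G(z)$ on an admissible $y(z)$. On every other $W$-trajectory it exceeds $G(0)=R(R+1)^{n-2}$. Subtract $G(0)$ from $g_1$, so that all $g_i(0,0)$ vanish, and let $f_n$ be given by Lemma 3. By Lemma 2(a), $f_n\in U_n$.

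Now fix $f\in\mathcal D$. For large $n$, it vanishes on all $W$-links. Hence $f+f_n\in U_n$, and $f+f_n\to f$ in $X^1$. Lemma 4 provides the required $\beta$. Finally, (7) follows from Theorem 1 and $D\sim n^{\varepsilon-1}/\gamma$. ∎

**Remark 1.** The lower bound does not use optimality within the tube. It holds for every method that starts from the diagonal, never increases $J$, moves each vertex by at most $m$ nodes per iteration, and stops only when no such move of a single vertex improves $J$.

**Remark 2.** The individual improvements in this example are extremely small. A stopping tolerance would end the run earlier, in general at a trajectory that is not a local minimizer. Theorem 2 concerns the stopping rule of [1].

## 5. A polynomial bound for radius one

In this section $m=1$. We first allow arbitrary real costs $c_i$ in (2) and an arbitrary start. Let $E$ be the set of all links of $y^0,\dots,y^T$.

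We say that the run satisfies the *Monge condition* if
$$c_i(a,b)+c_i(a',b')\le c_i(a,b')+c_i(a',b) \tag{8}$$
whenever $a<a'$, $b<b'$, and the two crossing links on the right belong to $E$. No convexity is assumed, so there may be many local minimizers. Lemmas 5 and 6 concern a run satisfying this condition.

We shall count crossings of the iterates with fixed comparison curves. Such counts are classical for parabolic equations and tridiagonal systems [10, 11], where stationary solutions can serve as the comparison curves. Here we construct substitutes for them from the run itself. Intervals $[a,b]$ below are intervals of integers.

**Lemma 5.** *Let $s,t<T$ and $1\le a\le b\le n-1$. Suppose that $y^t\le y^s$ and $y^{t+1}>y^{s+1}$ on $[a,b]$. Then $y^{t+1}>y^{s+1}$ at $a-1$ or at $b+1$.*

*Proof.* Suppose not, and write $u=y^{t+1}$, $v=y^{s+1}$. Exchange their values on $[a,b]$ to obtain $u'$ and $v'$. On this interval,
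$$y^t-1\le y^s-1\le v<u\le y^t+1\le y^s+1.$$
So $u'$ lies in the tube of $y^t$, and $v'$ in the tube of $y^s$. Applying (8) at the two ends of the interval gives
$$J(u')+J(v')\le J(u)+J(v).$$
But $J(v')\ge J(v)$. Also $J(u')>J(u)$, since $u'$ precedes $u$ lexicographically and was not chosen. This is a contradiction. ∎

A *probe* on $[l,r]$ is a sequence $w_l,\dots,w_r\in\mathbb Z+\frac12$ such that neither of the following occurs for any $t<T$ and $l<a\le b<r$:

* (U) $y^t<w<y^{t+1}$ on $[a,b]$, and $y^{t+1}<w$ at $a-1$ and $b+1$;
* (D) $y^t>w>y^{t+1}$ on $[a,b]$, and $y^{t+1}>w$ at $a-1$ and $b+1$.

Any two values form a probe on $[l,l+1]$.

Given a probe on $[l,r]$, call a step $t$ *rising* if, for some $a_t$ with $l<a_t\le r$,
$$y^t<w<y^{t+1}\ \text{ on }[a_t,r],\qquad y^{t+1}<w\ \text{ at }a_t-1.$$
Define *falling* steps by reversing the displayed inequalities.

**Lemma 6.** *A probe on $[l,r]$ with $r<n$ extends to a probe on $[l,r+1]$ by the rule*
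$$w_{r+1}=\tfrac12+\max\{y^{s+1}_{r+1}: s\text{ is falling}\},\qquad\max\emptyset=-1. \tag{9}$$
*Likewise, a probe on $[l,r]$ with $l>0$ extends to $[l-1,r]$.*

*Proof.* Only intervals ending at $b=r$ need to be checked. Rule (9) excludes (D). To exclude (U), we need $y^{t+1}_{r+1}>w_{r+1}$ for every rising $t$. This is clear if no step is falling.

Otherwise, let $s$ be falling and put $a=\max(a_s,a_t)$. Since $m=1$, on $[a,r]$ we have
$$y^{t+1}=y^s=w+\tfrac12,\qquad y^t=y^{s+1}=w-\tfrac12.$$
At the vertex $a-1$ there are three cases:

* if $a_t=a_s$, then $y^{t+1}<w<y^{s+1}$;
* if $a_t<a_s$, then $y^{t+1}=w+\frac12\le y^{s+1}$;
* if $a_s<a_t$, then $y^{t+1}\le w-\frac12=y^{s+1}$.

In each case Lemma 5 gives $y^{t+1}_{r+1}>y^{s+1}_{r+1}$. This holds for all falling $s$, so $y^{t+1}_{r+1}>w_{r+1}$.

The statement of Lemma 5 and the definition of a probe are symmetric under $i\mapsto n-i$. This gives the extension to the left. ∎

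**Theorem 3.** *For $m=1$, every run satisfying the Monge condition has*
$$T\le n|E|\le n^2(N+1)^2.$$

*Proof.* For a probe $w$ on $[0,n]$, let $Z_t\le n$ be the number of sign changes of $y^t-w$. Each maximal interval of constant sign of $y^{t+1}-w$ contains a vertex at which $y^t-w$ has the same sign. For intervals containing $0$ or $n$, this holds because the ends are fixed. For the others, it is the definition of a probe. Choosing one such vertex in each interval shows that
$$Z_{t+1}\le Z_t. \tag{10}$$

Consider a step $t$ whose leftmost changed vertex $j$ moves up. Charge this step to the $j$-th link $e$ of $y^{t+1}$. Define a probe by
$$w_{j-1}=y^{t+1}_{j-1}-\tfrac12,\qquad w_j=y^{t+1}_j-\tfrac12.$$
Extend it to the right up to $n$ by (9), and then to the left down to $0$ by the mirrored rule. This probe depends only on $e$ and on the run, so it is the same for all steps charged to $e$.

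Let $r\ge j$ be maximal such that $y^t<w<y^{t+1}$ on $[j,r]$. Then $r<n$, and $y^{t+1}=w+\frac12$ on $[j-1,r]$.

Let $s$ be falling for the probe on $[j-1,r]$. On $[a_s,r]$ we have $y^t<y^s$ and $y^{t+1}>y^{s+1}$. At $a_s-1$ we have $y^{t+1}=w+\frac12\le y^{s+1}$. By Lemma 5, $y^{t+1}_{r+1}>y^{s+1}_{r+1}$. Therefore (9) gives $y^{t+1}_{r+1}>w_{r+1}$. By the maximality of $r$, also $y^t_{r+1}>w_{r+1}$.

Thus $y^{t+1}-w$ is positive on all of $[j-1,r+1]$, while $y^t-w$ has signs $+,-,+$ at $j-1$, $j$, $r+1$. Using these three vertices in place of one in the proof of (10), we get
$$Z_{t+1}\le Z_t-2.$$
Hence at most $n/2$ steps are charged to each link.

The statement of Lemma 5 is invariant under $y\mapsto N-y$. So the same count applies to the steps whose leftmost changed vertex moves down. Altogether, $T\le n|E|$. ∎

We now determine when road costs satisfy (8).

**Theorem 4.** *Let $m=1$ and $0<\varepsilon\le1$. Fix $\varphi\in C^2(\Omega)$, a positive $\beta\in C^1(\Omega)$ and $S\ge1$. Every run for the functional (1) whose iterates have slopes in $[-S,S]$ satisfies*
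$$T=O(\tau^{-3-2\varepsilon}).$$
*For gentle data and the straight start, the slope assumption holds automatically for large $n$, with $S=2$. If $\beta\in C^2$ and $\varphi\in C^3$, the same conclusions hold for every $\varepsilon>0$.*

*Proof.* On $\Omega\times[-S,S]$ we have $L_{pp}\ge\lambda>0$ and $|L_{py}|\le C$. The derivative $L_y$ has a modulus of continuity $\omega$ there.

By summation over unit squares, it suffices to prove (8) for $a'=a+1$ and $b'=b+1$, whenever all four slopes lie in $[-S,S]$.

Let the link $(a,b)$ have slope $p$, and height $y$ at $x=(i-1+\theta)\tau$. We omit $x$ from the notation. The left side of (8) minus the right side is $\tau\int_0^1B\,d\theta$, where
$$B=L(y,p)+L(y+\Delta,p)-L(y+\theta\Delta,p+h)-L(y+(1-\theta)\Delta,p-h).$$
By Taylor's formula in $p$, the two subtracted terms sum to at least
$$L(y+\theta\Delta,p)+L(y+(1-\theta)\Delta,p)-Ch\Delta+\lambda h^2.$$
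By the mean value theorem in $y$,
$$\big[L(y+\Delta,p)-L(y+(1-\theta)\Delta,p)\big]-\big[L(y+\theta\Delta,p)-L(y,p)\big]\le\Delta\,\omega(\Delta).$$
Hence
$$B\le h^2\big(D\,\omega(\Delta)+C\tau-\lambda\big).$$

For $\varepsilon\le1$, the number $D$ is bounded and $\omega(\Delta)\to0$. For $\beta\in C^2$ and $\varphi\in C^3$, we have $D\,\omega(\Delta)=O(\tau^2)$ for every $\varepsilon$. In both cases (8) holds for large $n$.

There are $O(nN/h)=O(N^2)$ links with slopes in $[-S,S]$. Theorem 3 gives $T=O(nN^2)$. The statement about gentle data follows from Lemma 1. ∎

## 6. A smooth example

The polynomial bound cannot be lowered to $O(N)$ in the range $\varepsilon<1$ used in the experiments of [1]. In this section $\varphi=0$, $m=1$, $n$ is divisible by $10$, and
$$N=n\big(q+\tfrac12\big),\qquad q=\lceil n^\varepsilon/\gamma\rceil.$$

We identify a trajectory whose increments all lie in $\{q,q+1\}$ with the binary *word* $(d_i-q)_{i=1}^n$. These trajectories all have the same Euclidean length. Every other trajectory is longer, because the length of a link is a strictly convex function of its increment. The straight start is the word $(01)^{n/2}$.

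**Lemma 7.** *There are words $y^0,\dots,y^H$, with $y^0$ the straight start and $H\ge n^2/40$, such that:*

1. *$y^{t+1}-y^t$ is the indicator of an interval $I_t$, and consecutive intervals intersect;*
2. *no other word consists entirely of links of $y^0,\dots,y^H$.*

*Proof.* Exchanging a $1$ at position $b$ with a $0$ at position $a<b$ raises the trajectory by one on $[a,b-1]$.

Consider a block $(01)^r$ with $r\ge5$, and number its positions $1,\dots,2r$. For $j=1,\dots,r-2$, move the $1$ at position $2j+2$ to position $2j-1$. Then move the $1$ at position $2r$ to position $4$. The two stages give
$$(01)^r\ \longrightarrow\ 1^3(01)^{r-4}0^41\ \longrightarrow\ 1^5(01)^{r-5}0^5.$$
Repeat this round on the inner block until that block is empty.

The intervals of a round are $[1,3],[3,5],\dots,[2r-5,2r-3],[4,2r-1]$. The next round begins with $[6,8]$. So consecutive intervals intersect. The total number of moves is
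$$H=\sum_{j=1}^{n/10}(5j-1)\ge n^2/40.$$

Now let $z$ use only links of this increasing sequence. Each link of $z$ belongs to some $y^s$, with either $s\le t$ or $s\ge t+1$. Passing from link to link along $I_t$, we find that either $z\le y^t$ on all of $I_t$, or $z\ge y^{t+1}$ on all of $I_t$. In the second case, call the move $t$ *done*.

If $t+1$ is done, then so is $t$, as we see at a vertex of $I_t\cap I_{t+1}$. Thus the done moves are $0,\dots,s-1$ for some $s$. Since $z_i-y_i^0$ counts the done moves with $i\in I_t$, we get $z=y^s$. ∎

**Theorem 5.** *Let $\varepsilon>0$, $\varphi=0$ and $m=1$. There is a function $\beta$, independent of $n$ and arbitrarily close to $1$ in $C^\infty(\Omega)$, for which the run from the straight start has $T\ge n^2/40$ on infinitely many of the above grids.*

*Proof.* Take the words of Lemma 7. Let $U_n$ be the set of $f\in X^\infty$ such that, for $\beta=1+f$ and every $t<H$, the word $y^{t+1}$ is the unique minimizer in the tube of $y^t$. This set is open, and $T\ge H$ for $f\in U_n$.

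Give each link of $y^0,\dots,y^H$ the weight $-b$, where $b\Delta$ is the height of its right end. Give all other links of words the weight $nN+1$. The total weight is negative and strictly decreasing along $y^0,\dots,y^H$. By Lemma 7, it is positive for every other word.

Within a strip, the midpoints of links of words are distinct, and their heights are multiples of $\Delta/2$. In the middle of the strip, the height of the diagonal is an odd multiple of $\Delta/4$. Small disjoint bumps at these midpoints therefore give a function $\psi_n\in\mathcal D$ whose integral over each link of a word equals its weight.

Choose $\sigma_n>0$ so small that $\sigma_n\psi_n\to0$ in $C^\infty$, and that for $\beta=1+\sigma_n\psi_n$ every word is still cheaper than every other trajectory. The words $y^s$ with $s\ge t+2$ lie outside the tube of $y^t$, because $I_t\cap I_{t+1}\ne\emptyset$. Hence $\sigma_n\psi_n\in U_n$.

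All the tubes involved lie within distance $n\Delta\to0$ of the diagonal. So for every $f\in\mathcal D$ we have $f+\sigma_n\psi_n\in U_n$ when $n$ is large. Lemma 4 completes the proof. ∎

## 7. Conclusion

The estimate $O(\tau^{-2-\varepsilon})$ for the local search of [1] is not a worst-case bound for any $\varepsilon\ne1$. For gentle data, the straight start and radius one, the worst case is polynomial exactly when $\varepsilon\le1$. For $\varepsilon>1$ and any fixed radius, it is $n^{(\varepsilon-1+o(1))n}$ iterations, although the global algorithm solves the same instances in polynomial time.

Three questions remain open. We do not know whether Theorem 3 has a polynomial analogue for $m\ge2$. The exact polynomial order between Theorems 4 and 5 is not determined. At $\varepsilon=1$, our results neither prove nor refute the estimate of [1].

## References

1. M. E. Abbasov, A. A. Gorbunova. Optimal 3D road alignment on topographic surfaces: a convergent dynamic programming approach. arXiv:2503.10922 (2025).
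2. N. N. Moiseev. *Numerical Methods in the Theory of Optimal Systems*. Nauka, Moscow (1971), in Russian.
3. M. Heidari, V. T. Chow, P. V. Kokotović, D. D. Meredith. Discrete differential dynamic programing approach to water resources systems optimization. *Water Resour. Res.* 7 (1971).
4. A. A. Amini, T. E. Weymouth, R. C. Jain. Using dynamic programming for solving variational problems in vision. *IEEE Trans. Pattern Anal. Mach. Intell.* 12 (1990).
5. V. Kolmogorov, A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optim.* 6 (2009).
6. K. Murota, A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Oper. Res. Lett.* 42 (2014).
7. A. Kaznatcheev, D. A. Cohen, P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *J. Artificial Intelligence Res.* 69 (2020).
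8. S. Heimann, H. P. Hoang, S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898 (2026).
9. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28 (2013).
10. H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 29 (1982).
11. J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. *SIAM J. Math. Anal.* 15 (1984).
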